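# Strategyproof Peer Assessment Beyond Partitioning: The Exact Price in Expertise of Worst-Case Accuracy

Claude

*Autonomous unpublished manuscript*

## Abstract

When peers evaluate one another for a fixed number of awards, the organizer wants expert evaluators, no incentive to misreport, and decisions that follow the evaluations. The expertise lost by one method of strategyproofing, partitioning, is known. We determine the loss over all strategyproof mechanisms that are accurate in the worst case.

There are $n$ agents with one submission each, and every agent gives and receives $k$ evaluations, for a constant $k$. A mechanism must accept exactly $m$ submissions, where $1\le m\le n-1$. We call it accurate if, for all evaluations and all outcomes of its randomness, it misclassifies only submissions within $o(n)$ places of the cutoff in the ranking by total score.

We prove that an assignment of evaluators admits an accurate strategyproof mechanism if and only if some $o(n)$ agents meet all of its review cycles. This holds at every budget $m$, for deterministic and randomized mechanisms alike. We deduce that, as $n\to\infty$, the fraction of the optimal expertise that can be guaranteed is exactly $1/\max\{k,2\}$. Deterministic polynomial-time algorithms attain this fraction.

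## 1 Introduction

Students grade their classmates, applicants for grants and telescope time review rival proposals, and employees assess colleagues who seek the same promotion. In such settings the number of winners is often fixed in advance. An evaluator can then help their own submission by marking others down. A mechanism is *strategyproof*, or impartial, if nobody's evaluations affect their own outcome [1, 2, 3].

The usual remedy divides the agents into subsets, lets them evaluate only across subsets, and holds a separate competition in each. This restricts who may evaluate whom, so it can exclude the best-qualified evaluators. Dhull, Jecmen, Kothari and Shah [4] quantified the loss. With load $k$, two subsets can retain a fraction $\frac{k+1}{2k+1}$ of the optimal expertise when $2k+2$ divides $n$, and no better guarantee is possible. With $2k+1$ subsets nothing is lost. They asked what happens for methods other than partitioning.

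That question needs a requirement on the decisions, because a mechanism that ignores the evaluations is strategyproof under every assignment. We use the following one: a submission ranked far above the cutoff is always accepted, and a submission ranked far below it is always rejected. Partitioning with fixed quotas fails this requirement when the strong submissions gather in one subset. We therefore ask: *how much expertise must be given up by any strategyproof mechanism that meets it?*

The closest work, after [4], concerns the accuracy of strategyproof mechanisms.

- When agents may nominate anyone, Alon et al. [2], Holzman and Moulin [3] and Cembrano et al. [5] prove strong impossibility results. These do not identify which sparse assignments are at fault.
- Xu et al. [6] bound the rank displacement of partitioning by $O(\sqrt{n\log n})$ with high probability when the true ranking is uniformly random. They observe that it is linear in the worst case.
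- Kahng et al. [7] approximate rank aggregation rules with high probability. Other mechanisms set quotas from the evaluations [8] or let the number of winners vary [9, 10].
- Boehmer et al. [11] study assignments without short review cycles, as a defense against collusion. In our results cycles of every length matter, even though nobody colludes.

Olckers and Walsh [12] survey the area, including mechanisms on fixed networks.

**Our main contributions** are as follows. They concern the model of [4], with constant load $k$ and exactly $m$ acceptances.

1. We show that review cycles force errors. If $\Omega(n)$ agents are needed to meet all review cycles, then at every budget, every strategyproof mechanism sometimes misclassifies a submission $\Omega(n)$ places from the cutoff.
2. We prove a converse. Given $f$ agents that meet all review cycles, a deterministic strategyproof mechanism errs only within $O(kf^{1/4}n^{3/4})$ places of the cutoff.
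3. We determine the price in expertise. For large $n$, a fraction $1/\max\{k,2\}$ of the optimum can always be retained with error $O_k(n^{7/8})$. On some instances, any larger constant fraction forces error $\Omega(n)$.
4. We extend the price to randomized rankings, and the characterization to multiple authorship with uniform loads.

Thus, for $k\ge2$, there are instances in which each submission could have $k$ expert evaluators, but accurate strategyproof assessment allows only about one on average. On these instances, any assignment that meets the guarantees of [4] forces linear error, whichever strategyproof mechanism processes its evaluations.

Two features of the requirement should be kept in mind. First, the budget is exact. If up to $m+k$ acceptances were allowed, one could accept each submission that reaches the top $m$ once the submissions its author evaluates are set aside, in the spirit of [9]. Second, accuracy must hold with certainty. Our lower bounds do not exclude guarantees in expectation or with high probability.

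## 2 Background and Problem Formulation

### 2.1 Preliminaries

We identify each agent with their submission and write $V=[n]$. The similarity $s_{i,j}\in[0,1]$ measures the expertise of agent $i$ for submission $j$, and $S$ is the matrix of similarities.

A *feedback vertex set* of a digraph $G$ is a set of vertices meeting every directed cycle. Its minimum size is $\tau(G)$. A *feedback arc set* is a set of arcs meeting every directed cycle. We write $G[U]$ for the subgraph induced by $U$.

### 2.2 Assignments

An *assignment* with load $k$ is a digraph $M$ on $V$ with all in-degrees and out-degrees equal to $k$. It has no loops or repeated arcs, but opposite arcs are allowed. The arc $(i,j)$ means that $i$ evaluates $j$, and the directed cycles of $M$ are its *review cycles*.

The similarity of $M$ is $\sum_{(i,j)\in M}s_{i,j}$. Its maximum over all assignments is $\mathsf{Opt}_S$, and a maximizer can be found by min-cost flow.

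### 2.3 Strategyproof Mechanisms

Once $M$ is fixed, agent $i$ reports an evaluation $r_{i,j}\in[0,1]$ for each arc $(i,j)$. The *score* of submission $j$ is $z_j=\sum_{i:(i,j)\in M}r_{i,j}$.

A *mechanism* with budget $m\in[n-1]$ maps the evaluations to a possibly random set of exactly $m$ accepted submissions.

**Definition 1.** A mechanism is *strategyproof* if, for every $i$, the probability that $i$ is accepted does not depend on the evaluations reported by $i$.

### 2.4 Evaluation Metric

**Definition 2.** A mechanism has *error at most $d$* if, for all evaluations and with probability one, it

- rejects every submission that is strictly outscored by at least $m+d$ others, and
- accepts every submission that strictly outscores at least $n-m+d$ others.

We write $\mathrm{err}_m(M)$ for the least integer $d\ge0$ achieved by a strategyproof mechanism on $M$.

Ranks are taken in decreasing order of score, with ties broken in a fixed order. Let $\mathrm{Top}_c(z)$ be the set of submissions of rank at most $c$ under $z$. A mechanism whose accepted set always contains $\mathrm{Top}_{m-d}(z)$ and is contained in $\mathrm{Top}_{m+d}(z)$ has error at most $d$.

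As in [4], we judge an assignment algorithm by the worst-case ratio of its similarity to $\mathsf{Opt}_S$. We seek the best ratio compatible with error $o(n)$.

## 3 Theoretical Results

Our first main result identifies the assignments that can be used.

**Theorem 1.** *Fix $k\ge1$. For each large $n$, let $M_n$ be an assignment with load $k$ on $n$ agents, and let $1\le m_n\le n-1$. The following are equivalent.*

1. *$\tau(M_n)=o(n)$.*
2. *There are deterministic strategyproof mechanisms on $M_n$ with budget $m_n$ and error $o(n)$.*
3. *There are possibly randomized strategyproof mechanisms on $M_n$ with budget $m_n$ and error $o(n)$.*

The second gives the price.

**Theorem 2.** *Fix $k\ge1$ and let $\rho_k=1/\max\{k,2\}$.*

*(a) For all large $n$ and every $S$, an assignment with similarity at least $\rho_k\mathsf{Opt}_S$ can be found in polynomial time such that, for every budget, it admits a deterministic polynomial-time strategyproof mechanism with error $O_k(n^{7/8})$.*

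*(b) For every $\eta>0$ there is $c>0$ such that, for all large $n$, some $S\in\{0,1\}^{n\times n}$ has the following property. Every assignment $M$ with similarity at least $(\rho_k+\eta)\mathsf{Opt}_S$ has $\mathrm{err}_m(M)\ge cn$ for every $m\in[n-1]$.*

Sections 3.1 and 3.2 prove the negative statements. Sections 3.3 and 3.4 give the algorithms.

### 3.1 Review Cycles Force Errors

Like the parity argument of [2] and the Farkas-type argument of [5], our proof combines many profiles so that each agent's contribution cancels. Here the weights come from the feedback arc sets of the assignment.

**Lemma 1.** *Let $(U,E)$ be a loopless digraph. For each $q\in U$, let $h_q:2^E\to\mathbb R$ satisfy:*

*(i) $h_q(Y)$ does not depend on which arcs leaving $q$ belong to $Y$;*

*(ii) $h_q(Y)=0$ if no arc of $Y$ enters $q$.*

*If $\sum_q h_q(Y)$ takes the same value $c$ on every feedback arc set $Y$, then $c=0$.*

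*Proof.* Let $\chi(Y)$ be $1$ if $Y$ is a feedback arc set and $0$ otherwise. Define
$$\mu(Y)=\sum_{Y'\subseteq Y}(-1)^{|Y\setminus Y'|}\chi(Y').$$
If $Y$ is not a feedback arc set, then neither is any of its subsets, so $\mu(Y)=0$. Möbius inversion gives $\sum_Y\mu(Y)=\chi(E)=1$. Hence
$$c=\sum_q\sum_Y\mu(Y)h_q(Y).$$

Fix $q$, and let $O$ be the set of arcs leaving $q$. By (i),
$$\sum_Y\mu(Y)h_q(Y)=\sum_{Y_0\subseteq E\setminus O}h_q(Y_0)\sum_{O'\subseteq O}\mu(Y_0\cup O').$$
By Möbius inversion in the coordinates of $O$, the inner sum equals
$$\sum_{Y'\subseteq Y_0}(-1)^{|Y_0\setminus Y'|}\chi(Y'\cup O).$$
If $h_q(Y_0)\ne0$, then by (ii) some arc $e\in Y_0$ enters $q$. Every cycle through $e$ also uses an arc of $O$. So adding $e$ to $Y'$ or removing it leaves $\chi(Y'\cup O)$ unchanged, and the terms cancel in pairs. Every $q$ therefore contributes zero. ∎

**Proposition 1.** *For every assignment $M$ and every $m\in[n-1]$:*

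*(a) $\mathrm{err}_m(M)>\tau(M)-\min\{m,n-m\}$;*

*(b) $\mathrm{err}_m(M)\ge\lfloor\tau(M[U])/2\rfloor$ for every $U\subseteq V$ with $|U|\le n/2$.*

*Proof.* Replacing each evaluation $r$ by $1-r$ and complementing the accepted set exchanges the budgets $m$ and $n-m$. It preserves strategyproofness and error, so assume $m\le n/2$.

For (a), take $U=V$, $T=\emptyset$ and $d=\tau(M)-m$. We may assume $d\ge0$. For (b), take $d=\lfloor\tau(M[U])/2\rfloor$, which we may assume is positive, and choose $T\subseteq V\setminus U$ of size $\max\{m-d,0\}$. In both cases
$$|T|<m\qquad\text{and}\qquad |T|+\tau(M[U])\ge m+d.$$

Suppose a strategyproof mechanism has error at most $d$. For a set $Y$ of arcs of $M[U]$, consider the profile with evaluation $1$ on arcs entering $T$, evaluation $1/2$ on $Y$, and $0$ elsewhere. For $q\in U$, let $h_q(Y)$ be the acceptance probability of $q$ if some arc of $Y$ enters $q$, and $0$ otherwise. These functions satisfy (i) and (ii).

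Let $Y$ be a feedback arc set of $M[U]$. Its heads form a feedback vertex set of $M[U]$, so at least $m+d$ submissions have positive score. All submissions with score zero are therefore rejected. If $T\neq\emptyset$, each of its members strictly outscores $n-m+d$ others and is accepted. Hence $\sum_qh_q(Y)=m-|T|>0$, contradicting Lemma 1. ∎

Part (a) is useful for extreme budgets. To apply part (b), we need to know that many cycles survive on half of the vertices.

**Lemma 2.** *For all $k\ge1$ and $\varepsilon>0$ there is $c>0$ such that the following holds for large $n$. Every $n$-vertex loopless digraph $G$ with in-degrees and out-degrees at most $k$ and $\tau(G)\ge\varepsilon n$ has a set $U$ of at most $n/2$ vertices with $\tau(G[U])\ge cn$.*

The proof is in Appendix A. Together with Proposition 1(b), it gives the following.

**Theorem 3.** *For all $k\ge1$ and $\varepsilon>0$ there is $c>0$ such that, for large $n$, every assignment $M$ with load $k$ and $\tau(M)\ge\varepsilon n$ has $\mathrm{err}_m(M)\ge cn$ for every $m\in[n-1]$.*

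### 3.2 Worst-Case Upper Bound

Because each agent gives as many evaluations as they receive, an assignment with a small feedback vertex set falls apart after few arcs are removed. This is a standard observation about Eulerian digraphs.

Given a feedback vertex set $F$ of $M$, list $F$ first and then $V\setminus F$ in topological order. Cut this list into consecutive *pieces*. Call an arc *bad* if it points backward or joins two different pieces.

**Lemma 3.** *If there are $P$ pieces, then at most $Pk|F|$ arcs are bad.*

*Proof.* Every backward arc has its head in $F$, so there are at most $k|F|$ of them. Equally many arcs leave and enter any prefix of the list. Thus at most $k|F|$ forward arcs cross each of the $P-1$ boundaries. ∎

*Proof of Theorem 2(b).* We let $S$ be the adjacency matrix of an assignment $H$, so that $\mathsf{Opt}_S=kn$. By Theorem 3, it suffices to find $\varepsilon>0$ such that $\tau(M)<\varepsilon n$ implies $|M\cap H|<(\rho_k+\eta)kn$.

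For $k=1$, let $H$ consist of disjoint 2-cycles, with one 3-cycle if $n$ is odd. At most $\tau(M)$ of these cycles lie entirely in $M$. Hence $|M\cap H|\le(n+1)/2+\tau(M)$, and $\varepsilon=\eta/2$ suffices.

For $k\ge2$, choose $\gamma>0$ with $e2^k\gamma^\eta\le1/2$. Let $H$ have the arcs $(i,\pi(i))$ for $k$ independent uniformly random permutations $\pi$. The probability that $H$ has no loops or repeated arcs tends to $e^{-k(k+1)/2}>0$. This follows from the asymptotic count $(n!)^{r}e^{-r(r-1)/2}$ of $r\times n$ Latin rectangles for fixed $r$ [13], applied with $r=k+1$.

The probability that some set of $x\le\gamma n$ vertices spans at least $(1+\eta)x$ arcs of $H$ is at most
$$\sum_{1\le x\le\gamma n}\binom nx2^{kx}\Big(\frac xn\Big)^{(1+\eta)x}\le\sum_{1\le x\le\gamma n}\Big(e2^k\big(\tfrac xn\big)^\eta\Big)^x.$$
Each term tends to zero and is at most $2^{-x}$, so the sum tends to zero. We can therefore fix an assignment $H$ with no such set.

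Suppose $\tau(M)<\varepsilon n$. Apply Lemma 3 to a minimum feedback vertex set, with $P=\lceil2/\gamma\rceil$ pieces of size at most $\gamma n$. At most $(1+\eta)n$ arcs of $H$ lie inside pieces, so
$$|M\cap H|<(1+\eta)n+Pk\varepsilon n.$$
For $\varepsilon=\eta/(Pk)$, the right side is $(1+2\eta)n\le(1/k+\eta)kn$. ∎

### 3.3 Committee Mechanism

We now construct a mechanism for any assignment with a small feedback vertex set.

Each submission first receives a provisional decision that its author cannot influence. A small committee, whose submissions lie just below the cutoff, then fills the remaining places. The difficulty is that the number of remaining places depends on the committee's own evaluations. We arrange for this number to be a sum of three small terms, each independent of one of three groups in the committee. Each group fills the places given by its own term.

The use of quotas for groups of agents follows [1, 8]. Our choice of committee combines a sequential scan, reminiscent of the permutation mechanism [14], with the regular sampling used in quantile summaries [15].

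**Notation.** For $C\subseteq V$, let $\Gamma(C)$ be the set of submissions evaluated by agents in $C$. Let $z^C$ be the score vector $z$ with its entries in $\Gamma(C)$ replaced by $0$. Then $(z^C)^{C'}=z^{C\cup C'}$. We often use the following fact: changing $j$ scores other than that of $p$ moves the rank of $p$ by at most $j$, both overall and within any fixed set.

We describe the mechanism for $m\le n/2$. For larger $m$, negate the scores, reverse the tie-breaking order, select $n-m$ submissions and accept the others.

**Parameters.** Let $F$ be a feedback vertex set of size $f$. Then $f\ge k$, since a sink of $M-F$ has all its out-neighbors in $F$. Put
$$t=\Big\lfloor\frac{(n/f)^{1/4}}{22k}\Big\rfloor.$$
If $t<40$, the mechanism accepts a fixed set. Otherwise put
$$g=48k^2t,\qquad b=\Big\lceil\frac n{t^2g}\Big\rceil,\qquad \kappa=tb,\qquad u=g\kappa,\qquad a=\kappa/g.$$
Since $n\ge22^4k^4t^4f$, we have $b\ge4880k^2tf$. It follows that
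$$n\le tu\le2n,\qquad b\ge2ktf,\qquad a\ge96kt,\qquad m+10u\le n.\tag{1}$$

Cut the list of Section 3.2 into $t^2g$ pieces of at most $b$ submissions each. Group them into $t$ *blocks* $X_1,\dots,X_t$ of $tg$ pieces each, so that $|X_j|\le u$. Call a submission *interior* if it is incident with no bad arc. By Lemma 3 and (1), at most $2t^2gkf\le u$ submissions are not interior.

**Quotas.** These are used only when $m>\kappa$. Put
$$\alpha=\lfloor a/8\rfloor,\qquad\beta=\lfloor\kappa/4\rfloor,\qquad m_0=m-\beta-3\alpha,\qquad m_1=\max\{m_0,u\}.$$
Note that $m_0\ge m-\kappa>0$. For $y\in\mathbb R^n$, the quota of block $j$ is its share of the top submissions, averaged over a range of cutoffs:
$$q_j(y)=\frac{m_0}{m_1}\cdot\frac1{2u+1}\sum_{c=m_1-u}^{m_1+u}|X_j\cap\mathrm{Top}_c(y)|.$$

Whenever the algorithm takes a prescribed number of members of a set, it takes those with the smallest indices.

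---

**Algorithm 1: Committee Mechanism**

**Input:** assignment $M$, feedback vertex set $F$, budget $m\le n/2$, scores $z$.

1. Start with $K=\emptyset$. For each block $X_j$ and for $i=1,\dots,b$ in turn, list the interior submissions of $X_j$ that are $i$-th in their piece and are not in $\Gamma(K)$. Sort the list by rank under $z$, and add every $g$-th entry to $K$.
2. For each $j$, sort $K\cap X_j$ by rank under $z$ and take every $g$-th entry. Let $A$ be the set of all entries taken.
3. Let $W$ be the set of submissions with rank in $(m+3u,\,m+10u]$ under $z^K$.
4. Let $A_1=A\cap W\cap(X_1\cup\dots\cup X_j)$ for the least $j$ that gives $|A_1|\ge a$. Let $A_2=(A\cap W)\setminus A_1$.
5. Let $B$ consist of $\kappa$ members of $K\cap W$ that evaluate no submission in $\Gamma(A)$.
6. If $m\le\kappa$, accept $m$ members of $B$ and stop.
7. For $y\in\mathbb R^n$ and $p\in X_j$, let the *view* of $p$ be $v=y^{\{p\}\cup(A\setminus X_j)}$. Say that $p$ *passes at $y$* if its rank within $X_j$ under $v$ is at most $q_j(v)$. Let $N(y)$ be the number of submissions that pass at $y$, and let $e(y)=N(y)-N(y^B)$.
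8. Accept every submission that passes at $z$. Also accept $n_B$ members of $B$, $n_1$ members of $A_1$ and $n_2$ members of $A_2$, where
$$n_B=\beta+m_0-N(z^B),\qquad n_1=\alpha-e(z^{A_1}),\qquad n_2=2\alpha-e(z^{A_2})+e(z^{A_1\cup A_2}).$$

---

In Step 7, the sets $A$ and $B$ are those computed from $z$. They are held fixed as $y$ varies.

**Theorem 4.** *Given an assignment with load $k$, a feedback vertex set of size $f$ and any $m\in[n-1]$, the committee mechanism is deterministic and strategyproof, runs in polynomial time, and accepts exactly $m$ submissions. Its accepted set contains $\mathrm{Top}_{m-d}(z)$ and is contained in $\mathrm{Top}_{m+d}(z)$, where*
$$d=\lceil880\,kf^{1/4}n^{3/4}\rceil.$$

We prove three lemmas first. They concern the committee, the quotas and the count $N$.

**Lemma 4.** *The sets in Steps 1–5 have the following properties.*

*(a) No list in Step 1 meets $\Gamma(K)$ for the final set $K$. In particular, $K\cap\Gamma(K)=\emptyset$.*

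*(b) Steps 4 and 5 can be carried out. The sets $A_1,A_2,B$ are disjoint, and $|A_1|,|A_2|\ge a$. Moreover, $|A|\le ta$ and $k(|K|+1)\le u$.*

*(c) Changing scores in $\Gamma(K)$ changes none of $K,A,W,A_1,A_2,B$.*

*(d) We have $\Gamma(K\cap X_j)\subseteq X_j$. If $p\notin X_j$, then changing scores in $\Gamma(\{p\})$ does not change $A\cap X_j$.*

*Proof.* (a) A member of $K$ is interior, so it evaluates only later submissions in its own piece. These are excluded when their lists are formed.

(b) We have $|K\cap X_j|\le u/g=\kappa$ and $|A\cap X_j|\le a$. Thus $|A|\le ta$ and $k(|K|+1)\le2kt\kappa\le u$.

A submission that lies in no list is either not interior or in $\Gamma(K)$. So at least $7u-2u=5u$ members of $W$ lie in lists. By (a), each list has the same order under $z$ and $z^K$, so $W$ meets it in an interval. An interval of length $x$ contains at least $x/g-1$ selected entries, and there are $tb=\kappa$ lists. Therefore
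$$|K\cap W|\ge5u/g-\kappa=4\kappa.$$
The same argument for the $t$ lists of Step 2 gives $|A\cap W|\ge4a-t\ge3a$. Each block contributes at most $a$ of these, so $a\le|A_1|<2a$ and $|A_2|\ge a$.

At most $k^2|A|\le\kappa/48$ agents evaluate a submission in $\Gamma(A)$, so $B$ exists. These agents include all of $A$, so $B\cap A=\emptyset$.

(c) By (a), Steps 1 and 2 never read a score in $\Gamma(K)$. By induction on $i$, they form the same lists and select the same entries after the change. Steps 3–5 use only $K$, $A$ and $z^K$.

(d) Interior submissions of $X_j$ have all their neighbors in $X_j$, and $A\cap X_j$ is computed from their scores alone. ∎

**Lemma 5.** *For every $y\in\mathbb R^n$:*

*(a) $\sum_jq_j(y)=m_0$ and $0\le q_j(y)\le|X_j|$;*

*(b) changing one score changes each $q_j$ by at most $1$;*

*(c) if $\Gamma(C)\cap\Gamma(C')=\emptyset$, then*
$$\big|q_j(y)-q_j(y^C)-q_j(y^{C'})+q_j(y^{C\cup C'})\big|\le3k^2|C||C'|/u.$$

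*Proof.* Part (a) holds because the cutoffs lie in $[0,n]$ and average to $m_1$. Part (b) holds because changing one score replaces at most one member of each $\mathrm{Top}_c$.

For (c), write $q_j(y)=\sum_{p\in X_j}\varphi(\text{rank of }p\text{ under }y)$. The difference $\varphi(i)-\varphi(i+1)$ equals a constant $\delta\le1/(2u)$ when $m_1-u\le i\le m_1+u$, and is zero otherwise. So the second difference of $\varphi$ is nonzero at no more than two places, where it has absolute value $\delta$.

Give each of two distinct submissions $w,w'$ two possible scores, and take the alternating sum of $q_j$ over the four combinations. The score of $w'$ moves the rank of $w$ by at most one, so the term $p=w$ contributes at most $2\delta$. The same holds for $p=w'$.

Any other $p$ has rank
$$i_p+\mathbb I[w\text{ is above }p]+\mathbb I[w'\text{ is above }p],$$
where $i_p$ is its rank in $V\setminus\{w,w'\}$. Its contribution is either zero or, up to sign, $\varphi(i_p)-2\varphi(i_p+1)+\varphi(i_p+2)$. The numbers $i_p$ are distinct, so these terms contribute at most $2\delta$ in total.

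The alternating sum thus has absolute value at most $6\delta\le3/u$. The expression in (c) telescopes into $|\Gamma(C)||\Gamma(C')|$ such sums. ∎

**Lemma 6.** *For every $y\in\mathbb R^n$,*
$$|N(y)-m_0|\le\beta,\qquad|e(y)|\le\alpha,\qquad e(y)=e(y^{A_1})+e(y^{A_2})-e(y^{A_1\cup A_2}).$$

*Proof.* Fix $j$ and put $\bar y=y^{A\setminus X_j}$. The view of $p\in X_j$ differs from $\bar y$ in at most $k$ scores, none of them its own. So $p$ passes if its rank within $X_j$ under $\bar y$ is at most $q_j(\bar y)-2k$. It fails if that rank exceeds $q_j(\bar y)+2k$. The number passing in $X_j$ is therefore within $2k+1\le3k$ of $q_j(\bar y)$. Hence
$$|N(y)-Q(y)|\le3kt,\qquad\text{where }Q(y)=\sum_jq_j(y^{A\setminus X_j}).$$

By Lemma 5(a),
$$Q(y)-m_0=\sum_j\big[q_j(y^{A\setminus X_j})-q_j(y^A)\big].\tag{2}$$
By Lemma 5(b), the $j$-th term is at most $k|A\cap X_j|$ in absolute value. Thus
$$|N(y)-m_0|\le3kt+kta\le2kta\le\kappa/4.$$

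Next, subtract (2) at $y^B$ from (2) at $y$. Apply Lemma 5(c) to the $j$-th term, with $C=A\cap X_j$ and $C'=B$. Step 5 ensures that $\Gamma(C)\cap\Gamma(C')=\emptyset$. Using (1), we get
$$|e(y)|\le6kt+\frac{3k^2\cdot ta\cdot\kappa}{u}=6kt+\frac a{16}\le\frac a8.$$
Both $N(y)-m_0$ and $e(y)$ are integers, which gives the two inequalities.

Finally, each block $X_j$ is disjoint from $A_i$ for some $i\in\{1,2\}$. Then $A_i\subseteq A\setminus X_j$, so replacing any vector $y$ by $y^{A_i}$ changes no view in $X_j$. Summing over the blocks gives
$$N(y)-N(y^{A_1})-N(y^{A_2})+N(y^{A_1\cup A_2})=0.$$
Subtracting the same identity at $y^B$ proves the identity for $e$. ∎

*Proof of Theorem 4.* If $t<40$, then $d\ge n$ and any fixed set of size $m$ will do. Assume $t\ge40$. The algorithm is deterministic and runs in polynomial time.

*Accuracy.* Let $p\in X_j$. By Lemma 4(b) and (d), its view at $z$ differs from $z$ in at most $u$ scores, none of them its own.

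If $p$ has overall rank greater than $m_1+u$ under its view $v$, then its rank within $X_j$ exceeds $|X_j\cap\mathrm{Top}_{m_1+u}(v)|\ge q_j(v)$. Therefore
$$p\text{ passes}\ \Longrightarrow\ p\text{ has overall rank at most }m+2u\text{ under its view}.\tag{3}$$
So every passing submission lies in $\mathrm{Top}_{m+3u}(z)$. Every other accepted submission lies in $K\cap W$, and hence in $\mathrm{Top}_{m+11u}(z)$ by Lemma 4(a) and (b).

Conversely, let $p\in\mathrm{Top}_{m-3u}(z)$. Then $m>3u$, so Step 6 does not apply and $m_1=m_0\ge m-u$. Under its view $v$, the overall rank of $p$ is at most $m-2u\le m_0-u$. Its rank within $X_j$ is then at most $|X_j\cap\mathrm{Top}_{m_0-u}(v)|\le q_j(v)$, so it passes.

Since $11u\le22n/t\le d$, the claimed inclusions hold.

*Exact budget.* This is immediate if Step 6 applies. Otherwise, Lemma 6 gives
$$0\le n_B\le2\beta\le|B|,\qquad0\le n_1\le2\alpha\le|A_1|,\qquad0\le n_2\le4\alpha\le|A_2|.$$
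The view of any $p\in K\cap W$ differs from $z^K$ only on $\Gamma(K)$. This set has size at most $u$ and does not contain $p$. So $p$ has rank greater than $m+2u$ under its view, and by (3) it does not pass. The four sets accepted in Step 8 are thus disjoint. By the identity in Lemma 6, their total size is
$$N(z)+n_B+n_1+n_2=N(z)-N(z^B)+m_0+\beta+3\alpha-e(z)=m.$$

*Strategyproofness.* Let $z$ and $z'$ differ only on $\Gamma(\{p\})$, where $p\in X_j$. We show that $p$ receives the same decision under both.

By Lemma 4(d), the set $A\setminus X_j$ is the same in both runs. So $p$ has the same view in both, and it passes in both or in neither. If $p$ lies outside $K$ in both runs, it cannot be accepted in any other way.

If $p\in K$ in one run, then by Lemma 4(c) both runs have the same sets $A,A_1,A_2,B$. This settles the case of Step 6. Otherwise, the runs also have the same functions $N$ and $e$, and there are three cases.

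- If $p\in B$, then $z^B=z'^B$, so $n_B$ is unchanged.
- If $p\in A_1$, then $z^{A_1}=z'^{A_1}$, so $n_1$ is unchanged.
- If $p\in A_2$, then $z^{A_2}=z'^{A_2}$ and $z^{A_1\cup A_2}=z'^{A_1\cup A_2}$, so $n_2$ is unchanged.

Members of each group are taken by index, so the decision on $p$ is the same. ∎

Theorems 3 and 4 together prove Theorem 1.

The proof shows that the decision on $p$ is independent of all scores in $\Gamma(\{p\})$. Theorem 4 therefore remains true if each score is an arbitrary function of that submission's evaluations, such as their median.

### 3.4 Cactus Algorithm

It remains to find a good assignment with a small feedback vertex set. For $k=1$, delete the lightest arc from each cycle of an optimal assignment, and join the resulting paths into one cycle. This is the classical method of [16]. It retains at least half of the similarity and gives $\tau=1$.

For $k\ge2$ we use a decomposition lemma. Call a digraph an *acyclic cactus* if it has no directed cycle and each edge of its underlying graph lies on at most one cycle. It need not be connected.

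**Lemma 7.** *The arcs of a loopless digraph with in-degrees and out-degrees at most $2$ can be partitioned into two acyclic cacti in polynomial time.*

*Proof.* We use induction on the number of vertices. A single vertex is trivial.

Suppose at most two arcs join some nonempty proper vertex set to its complement. Color the arcs on each side red and blue by induction, and give the joining arcs different colors. Each joining arc is a bridge in its color, so no new cycle arises.

Otherwise, every nonempty proper set $X$ spans at most $\lfloor(4|X|-3)/2\rfloor=2|X|-2$ arcs. Nash-Williams' theorem [17] states that a multigraph is the union of two forests if every nonempty vertex set $X$ spans at most $2|X|-2$ edges. So after deleting any vertex $v$, we can split the remaining arcs into a red forest and a blue forest.

Color the arcs entering $v$ red and the arcs leaving $v$ blue. Each color now has at most one undirected cycle, and that cycle passes through $v$. It is not a directed cycle, because $v$ is a red sink and a blue source.

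Small cuts can be found in polynomial time, and so can the forests [18]. ∎

An acyclic cactus without repeated arcs has at most $3n/2$ arcs and treewidth at most $2$. It therefore has a set of at most $3\sqrt n$ vertices whose deletion leaves components of size at most $\sqrt n$. To find one, repeatedly take a lowest node of a rooted tree decomposition whose subtree covers more than $\sqrt n$ remaining vertices. Delete its bag and set the other vertices of the subtree aside.

---

**Algorithm 2: Cactus Algorithm**

**Input:** similarities $S$, load $k\ge2$.

1. Decompose an optimal assignment into $k$ assignments of load $1$, and keep the two with the largest similarity.
2. Apply Lemma 7 to their union. Let $D$ be the cactus with the larger similarity.
3. Find $Z$ with $|Z|\le3\sqrt n$ such that the components of $D-Z$ have size at most $\sqrt n$. List $Z$ first, and then the components one by one, each in topological order.
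4. Start with $M=D$ and process the vertices $v$ in this order. While $v$ has in-degree below $k$ and some earlier $x$ with $(x,v)\notin M$ has out-degree below $k$, add $(x,v)$.
5. While $|M|<kn$, choose $x$ of out-degree below $k$ and $v$ of in-degree below $k$. Choose $(x',v')\in M\setminus D$ such that neither $(x,v')$ nor $(x',v)$ is a loop or is in $M$. Replace $(x',v')$ by these two arcs.

---

**Theorem 5.** *Fix $k\ge2$. For all large $n$ and every $S$, Algorithm 2 finds in polynomial time an assignment with similarity at least $\mathsf{Opt}_S/k$, together with a feedback vertex set of size at most $19k\sqrt n$.*

*Proof.* Step 1 is possible because a regular bipartite graph decomposes into perfect matchings. It retains similarity at least $2\mathsf{Opt}_S/k$, so $D$ retains at least $\mathsf{Opt}_S/k$. No arc of $D$ is removed later.

At most $2k|Z|+k\sqrt n\le7k\sqrt n$ arcs of $D$ leave any prefix of the order. Suppose Step 4 leaves some vertex with in-degree below $k$. Let $v$ be the last such vertex, and let $P$ be the prefix ending at $v$.

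Just after $v$ is processed, every vertex of $P$ with out-degree below $k$ is either $v$ or an in-neighbor of $v$. There are at most $k$ of these, so at least $k|P|-k^2$ arcs start in $P$. At this time only arcs of $D$ leave $P$. Hence at least $k|P|-k^2-7k\sqrt n$ arcs end in $P$. All later vertices reach in-degree $k$, so at most $k^2+7k\sqrt n$ arcs are missing after Step 4.

In Step 5, the conditions on $(x',v')$ exclude at most $2k^2$ arcs. For large $n$,
$$|M\setminus D|\ge kn-k^2-7k\sqrt n-3n/2>2k^2,$$
so a choice exists. Each iteration raises the out-degree of $x$ and the in-degree of $v$ by one and changes no other degree. The output is therefore an assignment.

Every backward arc either enters $Z$ or was added in Step 5. So $Z$ and the heads of the arcs added in Step 5 form a feedback vertex set. Its size is at most $3\sqrt n+2(k^2+7k\sqrt n)\le19k\sqrt n$. ∎

Applying Theorem 4 with $f=O(k\sqrt n)$ gives error $O(k^{5/4}n^{7/8})$. This proves Theorem 2(a).

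### 3.5 Rankings

A randomized ranking mechanism is strategyproof if no agent can affect the distribution of their own position. Its *displacement* is the largest possible distance between a submission's output position and its rank by score.

**Corollary 1.** *Fix $k$. Assignments $M_n$ admit randomized strategyproof ranking mechanisms with displacement $o(n)$ if and only if $\tau(M_n)=o(n)$. Asymptotically, the best guaranteed fraction of $\mathsf{Opt}_S$ is again $\rho_k$.*

*Proof.* Cutting such a ranking at position $m$ gives a strategyproof mechanism whose error is at most the displacement. So the lower bounds apply.

Conversely, run the mechanism of Theorem 4 at each of the budgets $2d,4d,\dots$ below $n$. The accepted sets are nested, so they divide $V$ into tiers of fixed sizes at most $2d$. No agent can affect their own tier. Ordering each tier uniformly at random is therefore strategyproof, and it gives displacement at most $3d$. ∎

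## 4 Multiple Authorship

Now let agents write several submissions, and let submissions have several authors. Each of the $n$ submissions still receives $k$ evaluations from non-authors. Strategyproofness means that no agent can affect the acceptance probability of any submission they wrote.

Define the *conflict multigraph* $G$ on the submissions. An evaluation of $q$ by an agent generates an arc $(p,q)$ for every submission $p$ by that agent.

**Proposition 2.** *Fix $\Delta\geq1$. If all in-degrees and out-degrees of $G$ are at most $\Delta$, then Theorem 3 holds with $\tau(G)$ in place of $\tau(M)$, and with $c$ depending on $\Delta$ and $\varepsilon$. If all these degrees equal $\Delta$, then Theorem 1 holds with the same replacement.*

The second condition holds when all submissions have the same number of authors, and all agents have the same number of submissions and the same load.

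*Proof.* For the lower bound, let $E$ in Lemma 1 be the set of evaluations of submissions in $U$. Call $Y\subseteq E$ a feedback set if the arcs it generates meet every cycle of $G[U]$. Let $O$ be the set of evaluations in $E$ by authors of $q$.

The evaluations in $O$ generate all arcs of $G[U]$ that leave $q$. An evaluation of $q$ lies outside $O$ and generates only arcs entering $q$. So the cancellation in Lemma 1 is unchanged. The submissions evaluated in a feedback set meet every cycle of $G[U]$, so Proposition 1(b) follows as before. Lemma 2 uses only the degree bound.

For the mechanism, Lemma 3 and the proof of Theorem 4 apply to $G$ with $\Delta$ in place of $k$. The absence of repeated arcs was used only to show $f\ge k$, and we now set $f=\max\{|F|,\Delta\}$. The decision on $p$ is independent of all scores in $\Gamma(\{p\})$, which contains every submission evaluated by an author of $p$. ∎

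## 5 Discussion

With an exact budget and equal constant loads, the feedback vertex number decides whether strategyproofness is compatible with worst-case accuracy. Equal loads turn this condition into a severe restriction: the assignment must break into small pieces after few arcs are removed. This is why the retained expertise decays as $1/k$, whereas two-subset partitioning without an accuracy requirement retains more than $1/2$.

Several questions remain open. Our mechanism is an asymptotic construction. Its constants are too large for practical sizes, and we do not claim that raising a submission's score can never hurt it. There is also a polynomial gap between Proposition 1 and Theorem 4, and we do not know the optimal error even for a single review cycle through all agents.

For irregular authorship, or when agents have spare capacity, we have proved only the lower bound. Lemma 3 fails in those settings, so the price may be smaller. Finally, our hard instances for $k\ge2$ spread expertise over a random graph. Similarities that cluster by topic may allow much more to be retained, and it would be useful to measure this on real data.

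## Appendix A: Proof of Lemma 2

A standard expander decomposition either gives $U$ directly or finds a large expanding subgraph. In the second case we connect a sparse set of hubs by randomly chosen short walks.

**Finding an expander.** Put $\phi=\varepsilon/2$ and start with $X=V$. Suppose $|X|>n/2$, and some nonempty $R\subseteq X$ with $|R|\le|X|/2$ has fewer than $\phi|R|$ out-neighbors in $X\setminus R$, or fewer than $\phi|R|$ in-neighbors there. Mark that small set of neighbors and remove $R$ from $X$. Repeat for as long as possible.

At most $\phi n$ vertices are marked. Call the removed sets and the final $X$ *parts*. Consider a cycle that lies in no single part, and let $R$ be the first removed set that it meets. The cycle lies in the set $X$ of that step, and it both enters and leaves $R$. It therefore contains a marked vertex. Hence the feedback vertex numbers of the parts sum to at least $\varepsilon n/2$.

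Suppose the final $X$ has size at most $n/2$. Then so does every part. Merge the two smallest parts until at most three remain. This keeps all sizes at most $n/2$ and does not decrease the sum. One remaining part $U$ has $\tau(G[U])\ge\varepsilon n/6$, and we are done.

Otherwise let $\nu=|X|>n/2$, and work in $G[X]$. Forward and backward neighborhoods grow by a factor of at least $1+\phi$ per step until they exceed $\nu/2$. So there is a directed path from any set of at least $\theta\nu$ vertices to any other, of length at most
$$\ell(\theta)=2\Big\lceil\frac{\log(1/\theta)}{\log(1+\phi)}\Big\rceil.$$
Paths of length zero are allowed.

For an integer $L\ge128$, put
$$\ell_0=\ell(1/32),\qquad\ell_1=\ell\big(1/(16L)\big),\qquad\lambda=\ell_0+2\ell_1,\qquad\Lambda=(k+1)^{\ell_0}.$$
Since $\lambda=O_\varepsilon(\log L)$, we can fix $L$, depending only on $k$ and $\varepsilon$, such that
$$256\Lambda(\lambda+1)/L\le1/2.\tag{4}$$

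**Attaching vertices to hubs.** Let $h=\lfloor\nu/(4L)\rfloor$, which is at least $\nu/(8L)$ for large $n$. Designate any $2h$ vertices of $X$ as hubs.

We attach vertices to hubs greedily, at most $L$ to each hub. At least $\nu/2$ vertices always remain unattached. As long as at least $h/2\ge\nu/(16L)$ hubs are not full, one of them has a path of length at most $\ell_1$ to an unattached vertex. Attach that vertex to that hub, which we call its *source*.

At the end, fewer than $h/2$ hubs are not full. So any $h$ hubs are the sources of at least $hL/2\ge\nu/16$ vertices. Repeat the procedure separately with directions reversed. This gives some vertices a *target* hub, which they reach within $\ell_1$ steps, and any $h$ hubs are the targets of at least $\nu/16$ vertices.

Consider every path of length at most $\ell_0$ whose first vertex has a source and whose last vertex has a target. There are at most $\Lambda\nu$ such paths. Extend each to a walk of length at most $\lambda$ from that source to that target. We call these walks *links*, and count one link per path.

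Split the hubs into two sets $H_1,H_2$ of size $h$. Among the vertices with a source in $H_1$, fewer than $\nu/32$ fail to reach a vertex with a target in $H_2$ within $\ell_0$ steps. Hence at least $\nu/32$ links go from $H_1$ to $H_2$.

**Sampling links.** Keep each link independently with probability $128/L$. For a fixed split, the expected number of kept links from $H_1$ to $H_2$ is at least $4\nu/L$. By the Chernoff bound, fewer than $2\nu/L$ are kept with probability at most $e^{-\nu/(2L)}$. There are at most $2^{2h}\le2^{\nu/(2L)}$ ordered splits. So with probability tending to one, every split keeps at least $2\nu/L$ such links.

By Markov's inequality, at most $256\Lambda\nu/L$ links are kept in total with probability at least $1/2$. Fix an outcome with both properties, and let $U$ be the set of vertices on kept links. By (4), $|U|\le n/2$.

**Bounding a feedback vertex set.** Let $F$ be a feedback vertex set of $G[U]$. Order $X$ so that $U\setminus F$ appears in topological order. Let $H_2$ be the first $h$ hubs in this order and $H_1$ the last $h$. Every kept link from $H_1$ to $H_2$ meets $F$, since a walk in $G[U]-F$ moves only forward.

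If a link passes through a vertex $x$, then the first vertex of its defining path is within undirected distance $\lambda$ of $x$. So $x$ lies on at most $(2k+1)^\lambda\Lambda$ links. It follows that
$$|F|\ge\frac{2\nu}{L(2k+1)^\lambda\Lambda}\ge\frac n{L(2k+1)^\lambda\Lambda}.$$
The denominator depends only on $k$ and $\varepsilon$. ∎
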